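\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Bit}{\mathbb{B}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beh}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\busy}{\mathsf{busy}}
\newcommand{\quiet}{\mathsf{quiet}}
\newcommand{\pin}[1]{\mathtt{input}\ #1}
\newcommand{\pout}[1]{\mathtt{output}\ #1}
\newcommand{\pif}[3]{\mathtt{if}\ #1\ \mathtt{then}\ #2\ \mathtt{else}\ #3}
\newcommand{\pwhile}[2]{\mathtt{while}\ #1\ \mathtt{do}\ #2}

\title{Recognizing Correct Reactive Programs\\ with Bounded Delay via Cost Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

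\begin{document}
\maketitle

\begin{abstract}
In 2013, Brütsch showed that, given a finite set of Boolean variables and a
delay bound, the structured reactive programs that satisfy an
$\omega$-regular specification are recognized by a deterministic bottom-up
tree automaton. Its size is doubly exponential in the number of variables and
the delay bound, and exponential in the size of a Büchi automaton for the
complement of the specification. His construction intersects three tree
automata and summarizes finite and infinite computations separately.

We give a short, self-contained proof with the same bounds. One automaton
computes one matrix, which is defined by finite runs only. Its entries are
maximal costs, and a scaling argument shows that four cost values suffice.
\end{abstract}

\section{Introduction}

Reactive synthesis asks for a system whose ongoing interaction with an
environment meets a given specification. The classical algorithms return a
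transition system, although a program with variables and loops may describe
the same behavior far more concisely.

Madhusudan \cite{Mad} therefore proposed to search among the syntax trees of
programs over a fixed finite set of Boolean variables. He describes the
correct programs by a two-way alternating tree automaton, and then eliminates
two-way movement and alternation. Gerstacker, Klein and Finkbeiner \cite{GKF}
work with two-way universal automata instead. In both papers, input and output
alternate strictly.

Brütsch \cite{Bru13} (see \cite{Bru15} for the journal version) allows a
bounded delay between input and output, and builds a deterministic bottom-up
tree automaton (DTA) directly. It is the intersection of three DTAs, which
check the specification, reactivity and the delay bound. The first of these
maintains two \emph{signatures} of each subprogram, one for its terminating
and one for its infinite computations. To update the latter, one has to
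classify the ways in which an infinite computation can pass through a
composite program. Infinite behavior also has summaries of its own in the
compositional analyses of Hofmann and Chen \cite{HC} and of Wang and Cousot
\cite{WC}.

In this paper, we prove Brütsch's theorem without decomposing any infinite
computation along the syntax of the program. A small monitor charges costs,
and we record the maximal cost of getting from one configuration to another.
The resulting matrix decides all three requirements (Lemma~\ref{lem:read}).
It is computed by the usual rules for union, concatenation and star. These
rules are monotone and commute with scaling, so all positive finite costs can
be identified (Lemma~\ref{lem:round}). What remains is a finite automaton.
The infinite signature, the two further DTAs and the intersection are not
needed, and neither is any theorem on two-way or $\omega$-automata.

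The ingredients have known sources. From \cite{Bru13} we keep the plan of
summarizing subprograms bottom-up by their effect on configurations, and the
buffer for unmatched input or output. Counting visits to final states
underlies Safraless and bounded synthesis \cite{KV,SF} and $k$-liveness
\cite{CS}. Reading programs as regular expressions and evaluating these in an
algebra is classical \cite{FL,Tar}. Reducing costs to four values goes back to
the work of Leung and Simon on limitedness \cite{Leu,Sim}; the max-plus form
that we use appears, for example, in the work of Daviaud, Purser and Tcheng
\cite{DPT}. Our contribution is the proof obtained by combining them.

\section{Syntax and Semantics of Programs}

Let $\Bit=\{0,1\}$ and let $B$ be a finite set of variables.
\emph{Expressions} $e$ are built from the variables $b\in B$ and the constants
$\mathtt{true}$ and $\mathtt{false}$ with $\land,\lor,\neg$. \emph{Programs}
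are given by
\[
 p \;::=\; b:=e \;\mid\; \pin{b} \;\mid\; \pout{b} \;\mid\; p;p
 \;\mid\; \pif{e}{p}{p} \;\mid\; \pwhile{e}{p}.
\]
We identify a program with its syntax tree. The semantics of composite
programs is outlined in \cite{Bru13}; we spell it out with ordinary
flowcharts.

An \emph{action} is an atomic statement or a \emph{test} $e?$. Actions
transform valuations $\sigma\colon B\to\Bit$, and each step carries a label.
The action $\pin{b}$ sets $b$ to any $x\in\Bit$, with label $(x,\eps)$. The
action $\pout{b}$ keeps $\sigma$, with label $(\eps,\sigma(b))$. The action
$b:=e$ sets $b$ to the value of $e$. The test $e?$ keeps $\sigma$ and is
possible only if $\sigma$ satisfies $e$. Steps of the last two kinds are
\emph{internal} and have the label $(\eps,\eps)$.

The \emph{flowchart} of a program is a finite graph with an entry, an exit,
and actions on its edges.
\begin{itemize}
\item An atomic statement is a single edge from the entry to the exit.
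\item For $p;q$, merge the exit of $p$ with the entry of $q$.
\item For $\pif{e}{p}{q}$, merge the two exits, and add a new entry with edges
$e?$ and $\neg e?$ to the entries of $p$ and $q$, respectively.
\item For $\pwhile{e}{p}$, the exit of $p$ becomes the entry. It gets an edge
$e?$ to the old entry of $p$ and an edge $\neg e?$ to a new exit.
\end{itemize}
By induction, every node lies on a path from the entry to the exit. The exit
has no outgoing edge, and every other node has either one atomic statement or
two complementary tests as its outgoing edges. Let $L(p)$ be the set of action
sequences on the paths from the entry to the exit, whether executable or not.
Cutting these paths at the nodes where the flowcharts were joined gives
\begin{equation}\label{eq:lang}
\begin{aligned}
 L(p;q) &= L(p)\,L(q),\\
 L(\pif{e}{p}{q}) &= e?\,L(p)\ \cup\ \neg e?\,L(q),\\
 L(\pwhile{e}{p}) &= \textstyle\bigcup_{i\ge0}\,\bigl(e?\,L(p)\bigr)^i\,\neg e?.
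\end{aligned}
\end{equation}

The \emph{machine} of $p$ has the pairs (node, valuation) as states, and moves
by executing the action on an edge. A \emph{computation} is a finite or
infinite path in this machine. It is \emph{initial} if it starts at the entry
with the all-zero valuation $\sigma_0$. Concatenating its labels componentwise
gives its input word and its output word. We use the following notions from
\cite{Bru13}.
\begin{itemize}
\item A computation is \emph{$k$-bounded} if, in each finite prefix, the
lengths of the two words differ by at most $k$. The program $p$ has
\emph{$k$-bounded delay} if every computation of $p$ is $k$-bounded.
\item The program $p$ is \emph{reactive} if every initial computation extends
to one in which both words are infinite.
\item The \emph{behavior} $\beh{p}\subseteq(\Bit\times\Bit)^\omega$ consists
of the pairs of infinite input and output words of initial computations, each
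read as a sequence of pairs of bits.
\end{itemize}

\section{Recognizing the Correct Programs Using Cost Matrices}

We prove the main theorem of \cite{Bru13} (Theorem~1 there), with the size
bound made explicit.

\begin{theorem}\label{thm:main}
Let $B$ be a set of $n$ Boolean variables, let $k\in\Nat$, and let $\A$ be a
nondeterministic Büchi automaton with state set $S$ for the complement of a
specification $R\subseteq(\Bit\times\Bit)^\omega$. One can construct a DTA of
size $2^{O(4^{n+k}|S|^2)}$ that accepts exactly the reactive programs $p$ over
$B$ with $k$-bounded delay and $\beh{p}\subseteq R$.
\end{theorem}

We first attach a matrix to each program and show that it determines whether
the program is correct. Then we show that a DTA can compute enough of this
matrix.

\paragraph{The matrix of a program.}
The \emph{monitor} is a nondeterministic finite automaton that reads the
labels $(x,y)$ of a computation. Each transition has a cost in
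$\{0,1,\infty\}$, and costs add up along a run. The monitor is the disjoint
union of three parts.
\begin{itemize}
\item \emph{Delay.} The states are the counter values $-k,\dots,k$. From $j$,
the monitor moves to $j+|x|-|y|$ at cost $0$ if this value is in range.
Otherwise it stays at $j$, at cost $\infty$.
\item \emph{Silence.} The states are $\busy$ and $\quiet$. The state $\busy$
has a loop of cost $0$ for every label. On $(\eps,\eps)$, both states have a
transition of cost $1$ to $\quiet$.
\item \emph{Specification.} The states are the triples $(s,u,v)$ with $s\in S$
and $u,v\in\Bit^{\le k}$, where $u$ or $v$ is empty. If $ux$ or $vy$ is empty,
the monitor moves to $(s,ux,vy)$ at cost $0$, provided that this is a state.
Otherwise, write $ux=x'u'$ and $vy=y'v'$ with $x',y'\in\Bit$. The monitor may
move to $(s',u',v')$ for any transition of $\A$ from $s$ to $s'$ on $(x',y')$.
This costs $1$ if $s'$ is final and $0$ if not.
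\end{itemize}

The \emph{observer} is an automaton that reads actions. Its states, called
\emph{configurations}, are the pairs $(\sigma,m)$ of a valuation and a monitor
state, and one further state $\idle$. On an action $a$, it may move from
$(\sigma,m)$ to $(\sigma',m')$ at cost $w$ if $a$ can take $\sigma$ to
$\sigma'$ with a label on which the monitor can move from $m$ to $m'$ at cost
$w$. In $\idle$ it may skip any action, including any test, at cost $0$.
Finally, without reading an action and at cost $0$, it may jump from any
configuration to $\idle$, and from $\idle$ to any $(\sigma,0)$, where $0$ is
the counter value. Thus it can stop watching a computation anywhere, and it
can start measuring the delay anywhere. The set $C$ of configurations has size
$O(2^{n+k}|S|)$.

For a set $L$ of finite action sequences, define a $C\times C$ matrix over
$\Nat\cup\{-\infty,\infty\}$ by
\[
 M_L(c,d)=\sup\{\text{cost of }\varrho \mid
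 \varrho\text{ is a finite observer run from $c$ to $d$ on a word in }L\},
\]
where $\sup\emptyset=-\infty$. We write $M_a$ for $M_{\{a\}}$, and call
$M_p=M_{L(p)}$ the \emph{cost matrix} of $p$. With $s_0$ the initial state of
$\A$, let $c_1=(\sigma_0,\busy)$ and $c_2=(\sigma_0,(s_0,\eps,\eps))$.

\begin{lemma}\label{lem:read}
Let $p$ be a program over $B$.
\begin{enumerate}
\item[(a)] $p$ has $k$-bounded delay iff $M_p(\idle,\idle)<\infty$.
\end{enumerate}
If $p$ has $k$-bounded delay, then moreover:
\begin{enumerate}
\item[(b)] $p$ is reactive iff $M_p(c_1,\idle)<\infty$ and
$M_p(c_1,(\sigma,\busy))=-\infty$ for all $\sigma$;
\item[(c)] $\beh{p}\subseteq R$ iff $M_p(c_2,\idle)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider an observer run along a path from the entry to the exit. Each maximal
stretch of it that avoids $\idle$ is a finite computation of $p$ together with
a monitor run on that computation. Conversely, the flowchart path of any
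finite computation can be extended to a path from the entry to the exit, and
the observer can skip the added edges in $\idle$.

(a) A stretch that follows a visit to $\idle$ starts with counter value $0$.
So it costs $0$ if its computation is $k$-bounded and $\infty$ otherwise.
Every finite computation occurs as such a stretch in a run from $\idle$ to
$\idle$. This proves (a), since $k$-boundedness is a condition on finite
prefixes.

Now let $p$ have $k$-bounded delay, and let $c=(\sigma_0,m)$ be $c_1$ or
$c_2$. As just seen, a run pays nothing after its first visit to $\idle$.
Hence $M_p(c,\idle)$ is the supremum of the costs of the finite paths from
$(\text{entry},\sigma_0,m)$ in the product of the machine of $p$ with the
monitor. This product is a finite graph, and the edges on these paths cost $0$
or $1$. A path whose cost exceeds the number of edges of the graph uses some
edge of cost $1$ twice, and the resulting cycle can be repeated forever.
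Conversely, an infinite path of infinite cost has prefixes of unbounded cost.
Therefore
\begin{equation}\label{eq:inf}
 M_p(c,\idle)=\infty
 \iff
 \begin{array}{l}
 \text{on some infinite initial computation, the monitor}\\
 \text{has a run of infinite cost that starts in }m.
 \end{array}
\end{equation}

(b) By \eqref{eq:inf}, $M_p(c_1,\idle)=\infty$ iff some initial computation
ends in an infinite sequence of internal steps. An observer run that ends in
$(\sigma,\busy)$ never visits $\idle$. So $M_p(c_1,(\sigma,\busy))\ne-\infty$
for some $\sigma$ iff some initial computation reaches the exit. In either
case $p$ is not reactive, because an internal step has no alternative and the
exit has no successor. Suppose that neither case occurs. Every state away from
the exit has a successor, so every initial computation extends to an infinite
one. This has infinitely many steps that are not internal. By $k$-boundedness,
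both of its words are infinite.

(c) Started in $(s_0,\eps,\eps)$, the monitor feeds the $i$th input bit and
the $i$th output bit to $\A$ as soon as both are available, and keeps the
unmatched bits in $(u,v)$. By $k$-boundedness, these always fit. So it has a
run of infinite cost on a computation iff both words are infinite and $\A$
accepts the pair. Now apply \eqref{eq:inf}.
\end{proof}

\paragraph{Computing the matrix.}
We compare matrices and take their suprema entrywise, and we multiply them by
\[
 (XY)(c,d)=\max_{g\in C}\,\bigl(X(c,g)+Y(g,d)\bigr),
 \qquad\text{where } -\infty+\infty=-\infty.
\]
The matrix of a union of languages is the supremum of their matrices. Also,
$M_{KL}=M_KM_L$, since a run on a word of $KL$ is a run on a word of $K$
followed by a run on a word of $L$. Thus \eqref{eq:lang} becomes
\begin{equation}\label{eq:mat}
\begin{aligned}
 M_{p;q} &= M_p\,M_q,\\
 M_{\pif{e}{p}{q}} &= \max\,(M_{e?}\,M_p,\ M_{\neg e?}\,M_q),\\
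 M_{\pwhile{e}{p}} &= \sup\nolimits_{i\ge0}\,(M_{e?}\,M_p)^i\,M_{\neg e?}.
\end{aligned}
\end{equation}

The \emph{rounding} $[X]$ of a matrix $X$ replaces each positive integer by
$1$ and keeps the entries $-\infty$, $0$ and $\infty$. The conditions of
Lemma~\ref{lem:read} depend only on $[M_p]$. The next lemma allows us to round
at every node of the tree.

\begin{lemma}\label{lem:round}
Let $F$ be a right-hand side of \eqref{eq:mat}, viewed as a function of the
matrices that occur in it. Then
$[F(X_1,\dots,X_r)]=[F([X_1],\dots,[X_r])]$.
\end{lemma}

\begin{proof}
The function $F$ is built from sums and suprema of entries. So it is monotone,
and multiplying all entries of its arguments by an integer $\lambda\ge1$, in
the ordinary sense, multiplies all entries of its value by $\lambda$. Choose
$\lambda$ at least as large as every finite entry of $X_1,\dots,X_r$. Then
$[X_j]\le X_j\le\lambda[X_j]$ for all $j$, and hence
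\[
 F([X_1],\dots,[X_r])\ \le\ F(X_1,\dots,X_r)\ \le\ \lambda\,F([X_1],\dots,[X_r]).
\]
The two outer matrices have the same rounding, and rounding is monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The states of the DTA are the $2^{2^n}$ truth tables over $B$, the $4^{|C|^2}$
matrices over $\{-\infty,0,1,\infty\}$, and a rejecting sink for ill-formed
trees. On an expression $e$, the DTA computes the truth table, which
determines $M_{e?}$, $M_{\neg e?}$ and each $M_{b:=e}$. At an atomic statement
$a$, it enters the state $[M_a]$. At a composite program, it evaluates the
appropriate line of \eqref{eq:mat} on the matrices given by the states of the
children, and rounds the result. By Lemma~\ref{lem:round} and induction, it
reaches $[M_p]$ on every program $p$. Its accepting states are the matrices
that satisfy the conditions in (a), (b) and (c) of Lemma~\ref{lem:read}. So it
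accepts exactly the required trees.

The transitions are computable. The entries of $M_a$ and of the supremum in
\eqref{eq:mat} are suprema of path costs between two vertices of an explicitly
given finite graph with edge costs in $\Nat\cup\{\infty\}$. Such a supremum is
$\infty$ if some path between the two vertices meets a cycle of positive cost.
Otherwise it is the supremum over the finitely many simple paths.

Finally, there are $O(n+1)$ node labels, each of rank at most three. As
$|C|=O(2^{n+k}|S|)$, the state set and the transition table both have size
$2^{O(4^{n+k}|S|^2)}$.
\end{proof}

\begin{remark}
Following the wording of \cite{Bru13}, we imposed the delay bound on all
computations. The theorem also holds if it is imposed on initial computations
only. Delete the jumps out of $\idle$, and use the entry
$M_p((\sigma_0,0),\idle)$ in Lemma~\ref{lem:read}(a). This entry is finite iff
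all initial computations are $k$-bounded. A run still pays nothing after
reaching $\idle$, so the rest of the proof is unchanged.
\end{remark}

\section{Conclusion}

For a given set of Boolean variables and a given delay bound, one four-valued
matrix per subprogram suffices to check the delay, reactivity and an
$\omega$-regular specification. Infinite computations are dealt with once, by
the pigeonhole argument for \eqref{eq:inf}, which does not refer to the syntax
of the program. The passage to finitely many states is then the same
inequality for all three program constructs. As in \cite{Bru13}, testing the
DTA for emptiness solves the synthesis problem for the given variables and
delay bound.

\end{document}
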